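\documentclass[12pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}{\mathrm{pr}}

\title{Nonparametric comparison of marginal distributions for dependent unordered pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we ask whether positive dependence within a pair can conceal a difference between its marginal distributions, when only the minimum and the maximum are observed. The copula is unknown and is only assumed to be positive definite. We prove that every difference is detectable if the copula is strictly positive definite, or if the marginals separate non-tangentially, and that complete concealment is possible otherwise. A single rank test is consistent against all detectable alternatives. Under a Gaussian copula it attains the minimax separation rate, which is $(\log n)^{-1/2}$. For normal marginals of unit variance and an unknown copula it attains the exact detection boundary, a mean difference of $\pi(2\log n)^{-1/2}$. As an application, we estimate the marginals when they differ by a shift.
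\end{abstract}

\noindent {\em Keywords}: detection boundary; identifiability; positive definite dependence; rank test; unordered pairs.

\noindent {\em AMS Classification}: Primary 62G10; Secondary 62G20, 62G30, 62H05.

\section{Introduction}

For a sample of labelled pairs $(X_i,Y_i)$, the marginal distributions $F_1$ and $F_2$ can be compared through their empirical versions, at the rate $n^{-1/2}$, whatever the dependence within each pair. For homologous chromosomes, twins or blinded trials the labels are missing, and the data reduce to $U_i=\min\{X_i,Y_i\}$ and $V_i=\max\{X_i,Y_i\}$.

If the two components are independent, $F_1=F_2$ can still be tested, at the rate $n^{-1/4}$ (see \cite{DK}). The marginals can then be estimated through the roots of a quadratic equation, as shown by Dumitrescu and Harcourt \cite{DH} (see also \cite{Lamy}). Recently, all joint laws compatible with a given law of $(U,V)$ were described in \cite{HL}. One of them is exchangeable, so that under arbitrary dependence the equality of the marginals can never be refuted. Between these extremes, likelihood ratio tests for the bivariate normal family were obtained in \cite{CLQY}. With a common variance and an unknown correlation, the two estimated means converge there at the rate $n^{-1/8}$ under the null hypothesis.

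In this article, we show that neither independence nor a parametric model is needed. We assume only that the copula is positive definite (see \cite{Shaked}), as is the case whenever the two percentile ranks are conditionally i.i.d.\ given a latent factor of any kind. Under either of two mild conditions, {\em the marginals are equal if and only if the symmetrized law of the pair is positive definite} (Theorem \ref{main}). We turn this into a rank test and determine the price of the dependence. The rate $n^{-1/4}$ becomes $(\log n)^{-1/2}$ (Theorem \ref{gauss}), and for normal marginals we find the exact constant (Theorem \ref{sharp}). We know of no earlier test for unordered pairs which allows both the copula and the marginals to be nonparametric.

The question is motivated by karyotype analysis, where both measurements come from the same individual and there is little reason to expect independence. For C-band areas of chromosome 9, a correlation of $0.46$ is fitted in \cite{CLQY}. A shared factor draws the two measurements together, while unequal marginals push them apart, and one would expect that the first effect can always cancel the second.

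\section{Marginal distributions comparison}
\label{comparison}

Throughout, $(X,Y)$ has continuous marginals $F_1$ and $F_2$, and $Q=(F_1+F_2)/2$. The copula is the law of $(\xi,\eta)=(F_1(X),F_2(Y))$. The law of $(U,V)$ determines, and is determined by, the symmetrized law $S$, which is the average of the laws of $(X,Y)$ and $(Y,X)$. For a bounded complex Borel function $g$, we put
$$q(g)=\int g(x)\overline{g(y)}\,dS(x,y)={\rm Re}\,E\{g(X)\overline{g(Y)}\}={\rm Re}\,E\{g(U)\overline{g(V)}\}.$$

A bivariate law $P$ is {\em positive definite} if it is symmetric and $\int g(x)g(y)\,dP\ge0$ for all bounded real Borel $g$. It is {\em strictly} positive definite if equality forces $g=0$ almost everywhere for the marginal law. Centring $g$ and taking real and imaginary parts, we see that a positive definite law satisfies
\begin{equation}
\int g(x)\overline{g(y)}\,dP\ \ge\ \Big|\int g(x)\,dP\Big|^2 \label{pd}
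\end{equation}
for complex $g$, the left side being real. The law of a conditionally i.i.d.\ pair is positive definite.

{\em We assume from now on that the copula is positive definite.} The laws allowed by $H_0:F_1=F_2$ then form exactly the class ${\cal P}$ of positive definite laws with continuous marginals. Hence an alternative differs observably from $H_0$ if and only if $q(g)<0$ for some $g$.

The first function to try is $g=\one_{(-\infty,x]}-Q(x)$, for which
\begin{equation}
-4q(g)=\{F_1(x)-F_2(x)\}^2-4\,{\rm cov}(\one_{\{X\le x\}},\one_{\{Y\le x\}}). \label{disc}
\end{equation}
This is the discriminant of the quadratic equation in \cite{DH}, and a positive covariance works against it. We construct functions for which the dependence works in our favour.

Let $F_1(x_0)>F_2(x_0)$ and let $(a,b)$, possibly unbounded, be the component of $\{F_1>F_2\}$ containing $x_0$. Since $F_1=F_2$ at $a$ and $b$, the intermediate value theorem extends $x_0$ to a nondecreasing sequence $(x_j)_{j\in\mathbb Z}$ in $[a,b]$ with
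$$F_2(x_{j+1})=F_1(x_j).$$
We call it a {\em staircase} between the two graphs. Its limits are points where $F_1=F_2$, so they are $a$ and $b$. (Such iterations are used, for another purpose, in \cite{DF} and \cite{Torg}.) Denote $u_j=F_2(x_j)$, $p_j=u_{j+1}-u_j=F_1(x_j)-F_2(x_j)$ and
$$g_\theta=\sum_j e^{ij\theta}\one_{(x_j,x_{j+1}]},\qquad \gamma_\theta=\sum_j e^{ij\theta}\one_{(u_j,u_{j+1}]}.$$

\begin{lemma}
\label{stair}
We have $q(g_\theta)=\cos\theta\; E\{\gamma_\theta(\xi)\overline{\gamma_\theta(\eta)}\}$. In particular, whatever the positive definite copula,
\begin{equation}
q(g_\theta)\le \cos\theta\,\Big|\sum_j p_je^{ij\theta}\Big|^2,\qquad \pi/2\le\theta\le\pi. \label{key}
\end{equation}
\end{lemma}

{\bf Proof.} Up to null sets,
\begin{equation}
\{x_j<Y\le x_{j+1}\}=\{u_j<\eta\le u_{j+1}\},\quad \{x_j<X\le x_{j+1}\}=\{u_{j+1}<\xi\le u_{j+2}\}. \label{steps}
\end{equation}
Thus $g_\theta(Y)=\gamma_\theta(\eta)$ and $g_\theta(X)=e^{-i\theta}\gamma_\theta(\xi)$. Both statements follow from \eqref{pd}, applied to the copula. \hfill $\Box$

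\begin{theorem}
\label{main}
If $F_1=F_2$, then $S$ is positive definite. If $F_1\ne F_2$, then $S$ is not positive definite, provided that one of the following holds.
\begin{itemize}
\item[{\rm (A)}] The copula is strictly positive definite.
\item[{\rm (B)}] For some component $(a,b)$ of $\{F_1\ne F_2\}$ and some $c\in\{a,b\}$,
$$\liminf_{x\to c,\ a<x<b}\ \frac{|F_1(x)-F_2(x)|}{|Q(x)-Q(c)|}>0.$$
\end{itemize}
\end{theorem}

{\bf Proof.} The first statement was noted above. For the second, we may interchange the labels, and so assume that $F_1>F_2$ on the component considered. Under (A), $\gamma_\pi=1$ on an interval of length $p_0>0$, and Lemma \ref{stair} gives $q(g_\pi)=-E\{\gamma_\pi(\xi)\gamma_\pi(\eta)\}<0$.

Under (B), we may take $c=a$, replacing $(X,Y)$ by $(-Y,-X)$ if necessary. There is $\lambda\in(0,1)$ such that $F_1(x)-F_2(x)\ge\lambda\{F_1(x)-F_1(a)\}$ for all $x\ge a$ close to $a$. Hence, for all sufficiently negative $j$,
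$$u_j-F_1(a)\le(1-\lambda)\{u_{j+1}-F_1(a)\},$$
so that $p_j=O((1-\lambda)^{|j|})$ as $j\to-\infty$. The function $\sum_jp_jz^j$ is therefore continuous on $1-\lambda<|z|\le1$, analytic in the interior and positive at $z=1$. By the Schwarz reflection principle, it cannot vanish on an arc of the unit circle. The right side of \eqref{key} is thus negative for some $\theta$. \hfill $\Box$

\begin{remark}
{\rm (a) Condition (A) involves only the copula. It holds for Gaussian copulas with correlation in $(0,1)$, by \eqref{fourier} below. It also holds for the positively dependent Clayton, Gumbel and Frank copulas. In these, given a frailty $Z=z$, the variables $\xi,\eta$ are i.i.d.\ with a distribution function of the form $e^{-z\psi(u)}$. If $E\{\gamma(\xi)\gamma(\eta)\}=0$, the Laplace transform of $\gamma\circ\psi^{-1}$ vanishes on the support of $Z$. This support contains all positive integers, so $\gamma=0$ almost everywhere.

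(b) Condition (B) involves only the marginals. It holds if the graphs cross with different slopes, or if $F_1/F_2$ has a limit other than $1$ at the lower end of the support. This covers any two distinct normal, gamma or Weibull distributions from the same family.}
\end{remark}

Next, we show that the two conditions cannot both be dropped. For $\delta>0$, write $f^{\pm}(x)=f(x\pm\delta/2)$ and $(f\otimes f)(x,y)=f(x)f(y)$. If $(X+\delta/2,Y-\delta/2)$ has density $\sum_{k\ge0}\rho^kf_k\otimes f_k$, then $S$ has density
\begin{equation}
s=\sum_{k\ge0}\rho^k(A_k\otimes A_k-B_k\otimes B_k),\qquad A_k=\frac{f_k^-+f_k^+}2,\quad B_k=\frac{f_k^--f_k^+}2. \label{tele}
\end{equation}
The idea is to make this sum telescope.

\begin{theorem}
\label{hide}
There exist $\delta>0$ and an absolutely continuous pair $(X,Y)$ such that $X$ and $Y-\delta$ are conditionally i.i.d., while $(U,V)$ is distributed as the minimum and the maximum of two i.i.d.\ random variables.
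\end{theorem}

{\bf Proof.} The density
$$f_0(x)=\frac1{2\pi}\left\{\frac{1-\cos x}{x^2}+\frac{1+\cos x}{(x-\pi)^2}\right\}$$
lies between two positive multiples of $(1+x^2)^{-1}$, and $\hat f_0(t)=\int e^{itx}f_0(x)\,dx$ vanishes for $|t|>1$. Fix a smooth even function $\zeta$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $\delta\le1$, let $m$ be the real function with $\hat m(t)=i\tan(\delta t/2)\zeta(t)$. Integration by parts gives $|m(x)|\le C\delta(1+x^2)^{-2}$. Since $1+x^2\le2(1+y^2)\{1+(x-y)^2\}$, we obtain $|m|*f_0\le f_0/3$ for small $\delta$.

Put $f_{k+1}=m*f_k$, so that $|f_k|\le3^{-k}f_0$ and $\int f_k=0$ for $k\ge1$. With independent symmetric signs $Z_k$, the function $f_0+\sum_{k\ge1}Z_kf_k$ is a random probability density. Given the signs, draw $X+\delta/2$ and $Y-\delta/2$ independently from it. Their joint density is $\sum_{k\ge0}f_k\otimes f_k$. Moreover,
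$$\hat B_k(t)=i\sin(\delta t/2)\hat f_k(t)=\cos(\delta t/2)\hat f_{k+1}(t)=\hat A_{k+1}(t),$$
so that \eqref{tele}, with $\rho=1$, reduces to $s=A_0\otimes A_0$. \hfill $\Box$

\section{Consistency and separation rate}

Given $n$ i.i.d.\ unordered pairs, let $S_n$ be the empirical law of the $2n$ points $(U_i,V_i)$ and $(V_i,U_i)$. With $I$ and $J$ ranging over all intervals, we define
$$d(P,P')=\sup_{I,J}\big|P(I\times J)^{1/2}-P'(I\times J)^{1/2}\big|,\qquad T_n=\inf_{P\in{\cal P}}d(S_n,P).$$
The statistic $T_n$ is invariant under increasing bijections of the line, so it depends only on the pooled ranks. We reject $H_0$ when
$$T_n>\varepsilon_n=\{20\log(3n)/n\}^{1/2}.$$

We use the relative deviation inequalities of Vapnik and Chervonenkis, in the form proved in \cite[Section 3]{CGM}. If a class of sets picks out at most $N$ subsets from any $2n$ points, and $P_n$ is the empirical law of a sample from $P$, then each of the suprema of $(P-P_n)/P^{1/2}$ and $(P_n-P)/P_n^{1/2}$ over the class exceeds $\varepsilon$ with probability at most $4Ne^{-n\varepsilon^2/4}$. We apply this to the law of $(U,V)$ and to rectangles, with $N=(2n)^4$. Symmetrization does not increase $d$, by the triangle inequality in $\mathbb R^2$, and so
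\begin{equation}
\pr\{d(S_n,S)>\varepsilon_n\}\le128n^4(3n)^{-5}\le1/n. \label{vc}
\end{equation}

\begin{theorem}
\label{test}
The test has the following properties.
\begin{itemize}
\item[{\rm (i)}] Under $H_0$, it rejects with probability at most $1/n$.
\item[{\rm (ii)}] Let $|g|\le1$ be constant on each of $k$ intervals which partition the line. If $q(g)<-4k\varepsilon_n$, it rejects with probability at least $1-1/n$.
\item[{\rm (iii)}] Its power tends to one whenever $S\notin{\cal P}$, in particular against every alternative satisfying {\rm (A)} or {\rm (B)}.
\end{itemize}
\end{theorem}

{\bf Proof.} Part (i) follows from \eqref{vc}. For (ii), let $P\in{\cal P}$ and denote by $P_{jl}$ and $S_{jl}$ the masses of the $k^2$ cells. By \eqref{pd} and the Cauchy--Schwarz inequality,
$$-q(g)\le\sum_{j,l}|P_{jl}-S_{jl}|\le d(S,P)\sum_{j,l}(P_{jl}^{1/2}+S_{jl}^{1/2})\le2k\,d(S,P).$$
Hence $T_n\ge-q(g)/(2k)-d(S_n,S)$, and \eqref{vc} applies. For (iii), take $|g|\le1$ with $q(g)<0$. On functions bounded by $1$, $q$ is continuous in $L^1(Q)$, so $g$ can be chosen to be a step function. \hfill $\Box$

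\medskip
For independent components, \eqref{disc} and (ii) show that the test detects a difference as soon as $\|F_1-F_2\|_\infty^2>32\varepsilon_n$. This is the rate of \cite{DK}, up to a logarithmic factor. The next result shows that any fixed positive Gaussian correlation changes the rate entirely.

We say that a sequence of families of alternatives is {\em detected} if the minimal power of our test over them tends to one. It is {\em undetectable} if, for every sequence of tests, the sum of the maximal error probabilities of the two types has lower limit at least one. For the latter, it suffices to find an alternative and a null law whose $n$-fold symmetrized laws are at total variation distance $o(1)$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Both lower bounds use the identity
\begin{equation}
\phi(x)\int_{-R}^RH(x+iy)\phi(y)\,dy=\frac1{2\pi i}\int_{x-iR}^{x+iR}H(z)e^{z^2/2-zx}\,dz. \label{contour}
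\end{equation}

\begin{theorem}
\label{gauss}
Fix $r\in(0,1)$. Let ${\cal G}(\Delta)$ consist of the laws with Gaussian copula of correlation $r$ and arbitrary continuous marginals such that $\|F_1-F_2\|_\infty\ge\Delta$. There are positive constants $c_r$ and $C_r$ such that
\begin{itemize}
\item[{\rm (i)}] ${\cal G}(C_r(\log n)^{-1/2})$ is detected;
\item[{\rm (ii)}] ${\cal G}(c_r(\log n)^{-1/2})$ is undetectable, even if the alternative is known to be bivariate normal and the null hypothesis is restricted to conditionally i.i.d.\ pairs.
\end{itemize}
\end{theorem}

{\bf Proof.} Below, $c$ and $C$ are positive constants depending only on $r$. Put $\sigma^2=(1-r^2)/(2r)$ and $w(x)=\exp[-x^2/\{2(1+r)\}]$. The standard bivariate normal density is proportional to $w(x)w(y)\exp\{-(x-y)^2/(4\sigma^2)\}$. Hence, for bounded real $\gamma$,
\begin{equation}
E\{\gamma(\xi)\gamma(\eta)\}=c\int e^{-\sigma^2t^2}|\hat\psi(t)|^2dt,\qquad \psi=w\cdot(\gamma\circ\Phi). \label{fourier}
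\end{equation}

(i). We first show that, if $|\gamma|\le1$ and $\gamma=1$ on $(v-\Delta/2,v+\Delta/2)\subset(0,1)$, then
\begin{equation}
E\{\gamma(\xi)\gamma(\eta)\}\ge c\Delta^3\exp(-2500\sigma^2/\Delta^2). \label{modulus}
\end{equation}
Let $z=\Phi^{-1}(v)$. The function $\phi\circ\Phi^{-1}$ is concave and nonnegative. Therefore it is at most $2\phi(z)$ on the above interval, and $\phi(z)\ge2\phi(0)\min\{v,1-v\}\ge\phi(0)\Delta$. It follows that $\gamma\circ\Phi=1$ on $(z-\ell,z+\ell)$, where $\ell=\Delta/\{4\phi(z)\}$, and that $|z|\Delta\le1$.

Consider the Fej\'er density $K(x)=(1-\cos\Omega x)/(\pi\Omega x^2)$, with $\Omega=50/\Delta$. It gives mass at least $1/4$ to $[-1/\Omega,1/\Omega]\subset(-\ell,\ell)$, where $w(z+x)\ge e^{-(z+x)^2/2}\ge\phi(z)$. Its mass outside $(-\ell,\ell)$ is at most $4/(\pi\Omega\ell)<\phi(z)/8$. Since $|\psi|\le1$ and $|\hat K|\le\one_{[-\Omega,\Omega]}$,
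$$\frac{\phi(0)\Delta}8\le\frac{\phi(z)}8\le\int\psi(z+x)K(x)\,dx\le\frac{(2\Omega)^{1/2}}{2\pi}\Big(\int_{-\Omega}^\Omega|\hat\psi|^2\Big)^{1/2}.$$
Together with \eqref{fourier}, this proves \eqref{modulus}.

For a law in ${\cal G}(\Delta)$, relabel if necessary and take a staircase with $p_0\ge\Delta$. Let $N=\lceil n^{1/4}\rceil$. As $\sum_jp_j\le1$, there are $j_-\in[-N,-1]$ and $j_+\in[1,N]$ with $p_{j_\pm}\le1/N$. Define $g$ and $\gamma$ as $g_\pi$ and $\gamma_\pi$, with the sums restricted to $j_-\le j<j_+$. By \eqref{steps}, $g(Y)=\gamma(\eta)$ and $E|g(X)+\gamma(\xi)|=p_{j_-}+p_{j_+}$. For $\Delta=101\sigma(\log n)^{-1/2}$, \eqref{modulus} gives
$$q(g)\le-c(\log n)^{-3/2}n^{-(50/101)^2}+2n^{-1/4}.$$
The function $g$ has $k\le2N+2$ pieces, so $k\varepsilon_n=O(n^{-1/4}\log^{1/2}n)$. Since $(50/101)^2<1/4$, Theorem \ref{test}(ii) applies for large $n$, uniformly in the marginals.

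(ii). Let $(X,Y)$ be normal with means $-\delta/2$ and $\delta/2$, unit variances and correlation $r$. With $\mu=\delta\sigma/(1-r)\le1$, its symmetrized density is
$$s(x,y)=b_\delta\,w(x)w(y)\,k\{(x-y)/\sigma\},$$
where $b_\delta\le C$ and $k$ is the equal mixture of the $N(\pm\mu,2)$ densities. Thus $\hat k(t)=e^{-t^2}\cos\mu t$. We approximate $k$ by the autocorrelation of a positive function.

Put $R=1/\mu$ and $\kappa=e^{-R^2/2}$. On the strip $|{\rm Im}\,z|\le R$, the function $\cosh\mu z$ has positive real part, and so does its principal square root $H(z)$. The function $m(x)$ defined by \eqref{contour} is then real, by symmetry, and positive. Moving the path of integration to $[-iR,iR]$ replaces $m$ by the function $m_0$ with
$$\hat m_0(t)=e^{-t^2/2}(\cos\mu t)^{1/2}\one_{\{|t|\le R\}}.$$
At the points $v\pm iR$ of the horizontal segments, $v$ lies between $0$ and $x$, and the integrand has modulus at most $\kappa\exp\{-|v|(|x|-1)/2\}$. Hence $|m(x)-m_0(x)|\le C\kappa/(1+|x|)$ and $\|m-m_0\|_2\le C\kappa$. The autocorrelation of $m_0$ has transform $\hat k\one_{[-R,R]}$, so the Cauchy--Schwarz inequality yields
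$$\sup_t\Big|k(t)-\int m(t+v)m(v)\,dv\Big|\le C\kappa.$$
Consequently, $s$ is within $C\kappa$ in $L^1$ of
$$b_\delta\int w(x)m(x/\sigma+v)\;w(y)m(y/\sigma+v)\,dv,$$
which, after normalization, is the density of a conditionally i.i.d.\ pair. For $\delta=(1-r)(2\sigma)^{-1}(\log n)^{-1/2}$ we have $\kappa=n^{-2}$, and the $n$-fold laws are at distance $O(1/n)$. Finally, $\|F_1-F_2\|_\infty=2\Phi(\delta/2)-1\ge\delta/3$ for large $n$. \hfill $\Box$

\begin{remark}
{\rm The critical value $\varepsilon_n$ suffices for optimal rates, but it is very conservative. We do not address calibration for small samples.}
\end{remark}

\section{Normal data}

In this section the marginals are normal and the copula is left free. It turns out that the staircase inequality \eqref{key} gives the exact detection boundary.

\begin{theorem}
\label{sharp}
Let ${\cal N}(\delta)$ consist of all laws with marginals $N(-\delta/2,1)$ and $N(\delta/2,1)$ and a positive definite copula. Then ${\cal N}(c(\log n)^{-1/2})$ is
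\begin{itemize}
\item[{\rm (i)}] detected, if $c>\pi/\sqrt2$;
\item[{\rm (ii)}] undetectable, if $0<c<\pi/\sqrt2$.
\end{itemize}
\end{theorem}

{\bf Proof.} Write $\delta=c(\log n)^{-1/2}$ and let $n$ be large.

(i). Fix $\theta\in(\pi/2,\pi)$ with $\theta^2/c^2<1/2$. The points $x_j=j\delta$ form a staircase, and $p_j=\Phi((j+1/2)\delta)-\Phi((j-1/2)\delta)$. This is the value at $j$ of the $N(0,\delta^{-2})$ density convolved with the uniform density on $(-1/2,1/2)$. By Poisson summation, with $\theta_l=\theta+2\pi l$,
$$\sum_jp_je^{ij\theta}=\sum_{l\in\mathbb Z}\frac{\sin(\theta_l/2)}{\theta_l/2}\,e^{-\theta_l^2/(2\delta^2)}\ge\frac12e^{-\theta^2/(2\delta^2)},$$
because the term $l=0$ dominates. From \eqref{key}, $q(g_\theta)\le-|\cos\theta|\,n^{-\theta^2/c^2}/4$ for every copula. Setting $g_\theta$ to zero outside $[-\log n,\log n]$ changes $q$ by $o(1/n)$ and leaves $k=O(\log^{3/2}n)$ pieces. As $k\varepsilon_n=O(n^{-1/2}\log^2n)$, Theorem \ref{test}(ii) applies.

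(ii). We construct an approximate version of the telescoping sum of Theorem \ref{hide}. Fix $\theta\in(0,\pi/2)$ with $\theta^2/c^2>1/2$, and put $R=\theta/\delta$ and $\kappa=e^{-R^2/2}$. Then $n\kappa^4\to0$. It is enough to find an alternative with symmetrized density $s$, and a density $s_0$ in ${\cal P}$, such that
\begin{equation}
\int(s_0-s)^2/s\le C\kappa^4. \label{chi}
\end{equation}
Indeed, the chi-square distance between the $n$-fold laws is then at most $(1+C\kappa^4)^n-1\to0$. All constants below depend only on $\theta$.

\smallskip
{\em The alternative.} Let $H(z)=\tanh(\delta z/2)$ and ${\cal D}=\{|{\rm Re}\,z|\le2R,\ |{\rm Im}\,z|\le R\}$. For $z=x+iy\in{\cal D}$,
$$|H(z)|^2=\frac{\cosh\delta x-\cos\delta y}{\cosh\delta x+\cos\delta y}\le\frac{\cosh2\theta-\cos\theta}{\cosh2\theta+\cos\theta}=:\tau^2<1.$$
Fix $\rho>1$ with $\rho\tau^2<1$. Let $N,N'$ be independent standard normal variables, put $\tilde H=H\one_{\cal D}$ and define, for $k\ge1$,
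$$h_k(x)=E\{\tilde H(x+iN)^k\},\qquad m_k=\int h_k\phi=E\{\tilde H(N'+iN)^k\}.$$
These are real, and $|h_k|\le\tau^k$. The disc $|z|\le R$ contributes nothing to $m_k$, by the mean value property and $H(0)=0$. Its complement has probability $\kappa$, so $|m_k|\le\tau^k\kappa$. Also,
$$1+\sum_{k\ge1}\rho^kh_k(x)h_k(y)=E\,\frac1{1-\rho\tilde H(x+iN)\tilde H(y+iN')}\ge\frac12,$$
since ${\rm Re}\,(1-z)^{-1}\ge1/2$ in the unit disc.

Put $f_0=\phi$ and $f_k=(h_k-m_k)\phi$ for $k\ge1$. Subtracting the $m_k$ changes the last display by $O(\kappa)$, uniformly, so that $\sum_{k\ge0}\rho^kf_k\otimes f_k\ge\phi\otimes\phi/3$. This sum is thus a positive definite probability density with marginals $\phi$. Taking it as the density of $(X+\delta/2,Y-\delta/2)$, we obtain a law in ${\cal N}(\delta)$. Its symmetrized density $s$ is given by \eqref{tele}, and
\begin{equation}
s(x,y)\ge\tfrac13e^{-\delta^2/4}\cosh\{\delta(x-y)/2\}\phi(x)\phi(y)\ge\tfrac14\phi(x)\phi(y). \label{below}
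\end{equation}

{\em The telescoping error.} Let $e_k=B_k-A_{k+1}$, $k\ge0$. We claim that
\begin{equation}
\int e_k^2/\phi\le C\tau^{2k}\kappa^2. \label{err}
\end{equation}
Take $|x|\le2R-\delta$ and $x'=x\pm\delta/2$. Up to an error of at most $\tau^k\kappa\phi(x')$, the value $f_k(x')$ equals the integral \eqref{contour}, with $H^k$ and $x'$ in place of $H$ and $x$. This includes $k=0$, as $\pr(|N|>R)\le\kappa$. We move the path from ${\rm Re}\,z=x'$ to ${\rm Re}\,z=x$, within ${\cal D}$. The horizontal segments have length $\delta/2$, and on them the integrand has modulus at most $\tau^k\kappa\exp(\delta^2/8-x'^2/2)$. Hence, uniformly in $k$ and $x$,
$$f_k^\pm(x)=\frac1{2\pi i}\int_{x-iR}^{x+iR}H(z)^ke^{\mp\delta z/2}e^{z^2/2-zx}\,dz+O(\tau^k\kappa)\phi^\pm(x).$$
The integrals cancel in $e_k$, because $H^k\sinh(\delta z/2)=H^{k+1}\cosh(\delta z/2)$. Therefore $|e_k|\le C\tau^k\kappa(\phi^++\phi^-)$ for $|x|\le2R-\delta$, while $|e_k|\le C\tau^k(\phi^++\phi^-)$ everywhere. Now \eqref{err} follows from
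$$\phi^\pm(x)^2/\phi(x)=e^{\delta^2/4}\phi(x\pm\delta),\qquad \pr(|N|>2R-2\delta)\le e^{-2(R-\delta)^2}\le\kappa^2.$$

{\em The null law.} For bounded real $g$, write $A_k(g)=\int A_kg$, and similarly for $B_k$ and $e_k$. We have
$$B_k(g)^2=\{A_{k+1}(g)+e_k(g)\}^2\le\rho A_{k+1}(g)^2+\frac\rho{\rho-1}e_k(g)^2.$$
Substituting into \eqref{tele}, we obtain
$$q(g)\ge A_0(g)^2-\sum_{k\ge0}\frac{\rho^{k+1}}{\rho-1}e_k(g)^2.$$
The symmetric kernel
$$L=\sum_{k\ge0}\frac{\rho^{k+1}}{\rho-1}\big(e_k\otimes e_k+|e_k|\otimes|e_k|\big)$$
is pointwise nonnegative, and so $s_0=(s+L)/(1+\int L)$ is a density in ${\cal P}$. By \eqref{below}, Minkowski's inequality and \eqref{err},
$$\int\frac{(s_0-s)^2}s\le\int\frac{L^2}s\le4\int\frac{L^2}{\phi\otimes\phi}\le C\Big(\sum_{k\ge0}\rho^k\int\frac{e_k^2}\phi\Big)^2\le C\kappa^4,$$
which is \eqref{chi}. \hfill $\Box$

\begin{remark}
{\rm Against the least favourable copula, a difference of $\delta$ standard deviations thus requires $\exp[\{\pi^2/2+o(1)\}/\delta^2]$ unordered pairs, as $\delta\to0$. The test attains this without knowledge of $\delta$ or of the marginals. Being based on ranks, it also does so when the data are normal only after an unknown increasing transformation.}
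\end{remark}

\section{Application to the estimation of shifted marginals}

We return to the functions $G_1=\min\{F_1,F_2\}$ and $G_2=\max\{F_1,F_2\}$ estimated in \cite{DH}. By \eqref{disc}, those estimators are in general inconsistent for dependent pairs. Suppose that $F_2(x)=F_1(x-\delta)$, where $\delta>0$, $F_1$ and the copula are all unknown. Then $G_1=F_2$ and $G_2=F_1$. The law of $(X,Y-\delta)$ is positive definite, so $\nu(t)=Ee^{it(X-Y+\delta)}$ is real and $\nu(t)\ge|Ee^{itX}|^2$. The analogue of Lemma \ref{stair} is
\begin{equation}
\psi(t):=E\cos\{t(V-U)\}=\nu(t)\cos\delta t. \label{zero}
\end{equation}

Let $t_n$ be the first positive zero of $\psi_n(t)=n^{-1}\sum_i\cos\{t(V_i-U_i)\}$, or $1$ if there is none. Let $Q_n$ be the empirical law of the $2n$ measurements. We define
$$\delta_n=\frac\pi{2t_n},\qquad \Lambda_n(x)=\bigcup_{j\ge0}\big(x-(2j+1)\delta_n,\ x-2j\delta_n\big],$$
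$$G_{2n}(x)=2Q_n\{\Lambda_n(x)\},\qquad G_{1n}(x)=G_{2n}(x-\delta_n).$$
First zeros of empirical characteristic functions are studied in \cite{HH}, and a similar inversion is used in \cite{BMV} for mixtures with unequal weights.

\begin{theorem}
Assume that {\rm (A)} holds, or that the characteristic function of $F_1$ has no real zeros. Then
\begin{itemize}
\item[{\rm (i)}] $\delta_n\to\delta$ and $\|G_{jn}-G_j\|_\infty\to0$, $j=1,2$, almost surely;
\item[{\rm (ii)}] if $E(V-U)<\infty$ and $t_0=\pi/(2\delta)$, then
$$n^{1/2}(\delta_n-\delta)\Rightarrow N\left(0,\ \frac{1-\nu(2t_0)}{2t_0^2\,\nu(t_0)^2}\right).$$
\end{itemize}
\end{theorem}

{\bf Proof.} (i). Either assumption gives $\nu>0$. By \eqref{zero}, $\psi$ is positive on $[0,t_0)$ and negative on $(t_0,3t_0)$. Almost surely $\psi_n\to\psi$ locally uniformly, whence $t_n\to t_0$ and $\delta_n\to\delta$.

The sets $\Lambda=\Lambda_n(x)$ and $\Lambda-\delta_n$ partition $(-\infty,x]$. Identifying distribution functions with measures, we have $2Q(\Lambda)=F_1(\Lambda)+F_1(\Lambda-\delta)$, and so
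$$G_{2n}(x)-F_1(x)=2(Q_n-Q)(\Lambda)+F_1(\Lambda-\delta)-F_1(\Lambda-\delta_n).$$
Once $\delta_n\ge\delta/2$, the set $\Lambda\cap[-M,M]$ consists of at most $2M/\delta+2$ intervals. Its contribution tends to zero uniformly in $x$, by the Glivenko--Cantelli theorem and the uniform continuity of $F_1$. By tightness, the upper limit of the remaining contribution is arbitrarily small for large $M$. The statement for $G_{1n}$ follows by uniform continuity.

(ii). The uniform law of large numbers gives $\psi_n'\to\psi'$ locally uniformly, and $\psi'(t_0)=-\delta\nu(t_0)$. The variable $\cos\{t_0(V-U)\}$ has mean zero and variance $\{1+\psi(2t_0)\}/2=\{1-\nu(2t_0)\}/2$. By the mean value theorem, eventually $t_n-t_0=-\psi_n(t_0)/\psi_n'(t_n^*)$, with $t_n^*\to t_0$. We conclude by the central limit theorem and the delta method. \hfill $\Box$

\begin{remark}
{\rm Theorem \ref{hide} shows that positive definiteness alone does not identify $G_1$ and $G_2$. Under (A), Theorem \ref{main} decides whether they coincide. We leave open whether (A) identifies them outside the shift model.}
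\end{remark}

\begin{thebibliography}{11}

\bibitem{BMV}
\textsc{Bordes, L., Mottelet, S. and Vandekerkhove, P.} (2006).
\newblock Semiparametric estimation of a two-component mixture model.
\newblock {\em Annals of Statistics}, {\bf 34}, 1204--1232.

\bibitem{CLQY}
\textsc{Chen, J., Li, P., Qin, J. and Yu, T.} (2019).
\newblock Test for homogeneity with unordered paired observations.
\newblock {\em arXiv}: 1905.01402.

\bibitem{CGM}
\textsc{Cortes, C., Greenberg, S. and Mohri, M.} (2019).
\newblock Relative deviation learning bounds and generalization with unbounded loss functions.
\newblock {\em Annals of Mathematics and Artificial Intelligence}, {\bf 85}, 45--70. {\em arXiv}: 1310.5796.

\bibitem{DF}
\textsc{D'Haultf{\oe}uille, X. and F\'evrier, P.} (2015).
\newblock Identification of nonseparable triangular models with discrete instruments.
\newblock {\em Econometrica}, {\bf 83}, 1199--1210.

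\bibitem{DH}
\textsc{Dumitrescu, L. and Harcourt, D.} (2021).
\newblock Nonparametric estimation of marginal distributions for unordered pairs.
\newblock {\em arXiv}: 2104.11371.

\bibitem{DK}
\textsc{Dumitrescu, L. and Khmaladze, E. V.} (2019).
\newblock Asymptotic hypothesis testing for the colour blind problem.
\newblock {\em Electronic Journal of Statistics}, {\bf 13}, 4573--4595.

\bibitem{HH}
\textsc{Heathcote, C. R. and H\"usler, J.} (1990).
\newblock The first zero of an empirical characteristic function.
\newblock {\em Stochastic Processes and their Applications}, {\bf 35}, 347--360.

\bibitem{HL}
\textsc{Hlibiciuc, A. and Leahu, A.} (2026).
\newblock Latent bivariate laws from pairwise min--max: identification and reconstruction.
\newblock {\em arXiv}: 2612.15757.

\bibitem{Lamy}
\textsc{Lamy, L.} (2012).
\newblock The econometrics of auctions with asymmetric anonymous bidders.
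\newblock {\em Journal of Econometrics}, {\bf 167}, 113--132.

\bibitem{Shaked}
\textsc{Shaked, M.} (1979).
\newblock Some concepts of positive dependence for bivariate interchangeable distributions.
\newblock {\em Annals of the Institute of Statistical Mathematics}, {\bf 31}, 67--84.

\bibitem{Torg}
\textsc{Torgovitsky, A.} (2015).
\newblock Identification of nonseparable models using instruments with small support.
\newblock {\em Econometrica}, {\bf 83}, 1185--1197.

\end{thebibliography}
\end{document}
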